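\documentclass[notitlepage, onecolumn]{article}

\usepackage{amsmath, amsthm, amssymb}
\usepackage[hmarginratio=1:1,top=32mm]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\title{An Elementary Proof of the Abdessameud--Tayebi Theorem on Cooperative Output Regulation with Communication Constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper revisits the theorem of Abdessameud and Tayebi on the cooperative output regulation of heterogeneous linear agents that exchange sampled data over links with delays and losses. The theorem assumes the usual stabilizability, detectability and regulator-equation conditions, an exosystem with spectrum on the imaginary axis, a fixed directed graph in which every follower can be reached from a leader, and bounded communication blackouts. We prove it in full from one change of variables and the sign of a derivative at a maximum. No Schur decomposition, M-matrix theory, small-gain theorem or consensus theorem is needed. The same proof covers unbounded blackouts, provided that the age of the newest data on each link is $o(t)$. An example shows that $o(t)$ cannot be replaced by $\delta t$ for any $\delta>0$ independent of the weighted graph.
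\end{abstract}

\section{Introduction}

Many coordination tasks, such as leader-following, synchronization and disturbance rejection, can be posed as cooperative output regulation problems. The usual solution gives each agent a classical regulator \cite{huang} and drives it with an estimate of the exogenous signal, which the agents compute together over a network \cite{suhuang}. The regulators are well understood, so the work lies in showing that the estimates converge.

The agents studied here obey
\begin{equation}\label{plant}
\dot x_i=A_ix_i+B_iu_i+E_i\upsilon,\qquad y_i=C_ix_i+D_iu_i+F_i\upsilon,\qquad i\in\mathcal N:=\{1,\dots,n\},
\end{equation}
with state $x_i$, input $u_i$ and measurement $y_i$, whose dimensions may depend on $i$. References and disturbances are collected in $\upsilon\in\mathbb R^q$, the state of the exosystem
\begin{equation}\label{exo}
\dot\upsilon=S\upsilon .
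\end{equation}
Only some agents can reconstruct $\upsilon$ from their own measurements. The others rely on time-stamped samples, which their neighbors send irregularly and which may be delayed or lost.

Abdessameud and Tayebi \cite[Theorem~1]{AT} showed that a predictor-based controller solves this problem under the assumptions recalled in Section~\ref{sec:assumptions}, however large the bound on the blackouts is. (A journal version is \cite{ATjournal}; our comparisons refer to the text of \cite{AT}.) Their proof puts $S$ in real Schur form and proceeds by induction on the diagonal blocks. Each block is treated with a small-gain theorem for interconnections with delays, and the gain condition is checked through the theory of M-matrices.

A second route is available for the closely related observer in which a single leader transmits its exact state. Jiang, Liu and Charalambous \cite[Lemma~1]{JLC}, following Lu and Liu \cite{LuLiu}, reduce that observer to a network of delayed single integrators. They then invoke Moreau's exponential consensus theorem \cite{moreau}, in the extension to time-varying delays given in \cite{LuLiu}. The reduction is short, and the difficulty lies in the cited theorem. Networks of this type can also be treated directly by Razumikhin-type arguments, in which the state is multiplied by an exponential or a power of $t$ and its running maximum is examined. This was done for unbounded delays in \cite{ChenWang,FCJ,LiuChen}, and for consensus in \cite{LiuLuChen}. To apply the criteria of \cite{FCJ,LiuChen}, one must first construct a weighted maximum norm whose weights satisfy a system of strict inequalities.

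The contribution of this paper is a proof that needs no contraction estimate at all, whether a spectral radius, an exponential consensus rate or a vector of weights. We multiply the estimation errors by $t^qe^{-St}$ and show only that the products stay bounded. If they did not, some agent would have the fastest growth. A one-line inequality shows that every agent it listens to must share that growth, and following a path backwards leads to a leader, whose product is bounded. This proves the theorem of \cite{AT} with its original controller and hypotheses, including several leaders with inexact estimates and a non-diagonalizable $S$ with spectrum on the imaginary axis. With the other hypotheses unchanged, it also allows the age of the data to be $o(t)$ rather than bounded.

Several ingredients are borrowed. The controller is that of \cite{AT}. The factor $e^{-St}$ is standard in synchronization \cite{SS} and is applied block by block in \cite{AT}. Powers of $t$ and running maxima are used as in \cite{ChenWang,LiuChen}. Passing a maximum to neighboring nodes is the classical discrete maximum principle \cite{DS}, and the step from estimation to regulation is the usual cascade argument \cite{huang,suhuang}. What we add is the comparison of each agent's running maximum with that of the whole network, which lets these ingredients suffice.

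\section{Problem Formulation}

\subsection{Model Description}\label{sec:model}

We use the model of \cite{AT}. The agents are divided into followers $\mathcal F=\{1,\dots,m\}$ and leaders $\mathcal L=\mathcal N\setminus\mathcal F$, where $0<m<n$. They are the nodes of a fixed directed graph $\mathcal G$ without self-loops, with edge set $\mathcal E$. An edge $(j,i)$ carries data from $j$ to $i$ and has weight $a_{ij}>0$. We write
\[
\mathcal N_i:=\{j:(j,i)\in\mathcal E\},\qquad \kappa_i:=\sum_{j\in\mathcal N_i}a_{ij},
\]
and $|\cdot|$ stands for the Euclidean norm and the induced matrix norm.

Each edge has its own set of sending instants, all of which belong to $\{0,t_s,2t_s,\dots\}$ for a common period $t_s>0$. A packet sent at time $s$ carries the stamp $s$ and arrives at time $s+\tau$. The delay $\tau\in[0,+\infty]$ depends on the packet, and is infinite if the packet is lost. Let $\sigma_{ij}(t)\le t$ be the largest stamp that has arrived on $(j,i)$ strictly before time $t$. Thus $t-\sigma_{ij}(t)$ is the age of the newest data on that edge.

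A bounded time interval contains finitely many arrivals, so $\sigma_{ij}$ is a left-continuous step function, defined after the first arrival. Counting arrivals at time $t$ itself would alter $\sigma_{ij}$ only at isolated instants, and would change none of the trajectories below.

\subsection{Problem Statement and Assumptions}\label{sec:assumptions}

The cooperative output regulation problem is solved if, from all initial conditions, the regulated errors
\begin{equation}\label{error}
e_i=C_{e_i}x_i+D_{e_i}u_i+F_{e_i}\upsilon,\qquad i\in\mathcal N,
\end{equation}
tend to zero as $t\to\infty$. The four hypotheses of \cite{AT} are as follows.

\begin{assumption}\label{A1}
\begin{itemize}
\item[i)] Every pair $(A_i,B_i)$ is stabilizable.
\item[ii)] Each follower has a detectable pair $(C_i,A_i)$, and each leader has a detectable pair $(\bar C_i,\bar A_i)$, where
\[
\bar A_i:=\begin{bmatrix}A_i&E_i\\0&S\end{bmatrix},\qquad \bar C_i:=\begin{bmatrix}C_i&F_i\end{bmatrix}.
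\]
\item[iii)] Each agent has a solution $(\Pi_i,\Gamma_i)$ of the regulator equations
\begin{equation}\label{regulator}
\Pi_iS=A_i\Pi_i+B_i\Gamma_i+E_i,\qquad 0=C_{e_i}\Pi_i+D_{e_i}\Gamma_i+F_{e_i}.
\end{equation}
\end{itemize}
\end{assumption}

\begin{assumption}\label{A2}
Every eigenvalue of $S$ has zero real part.
\end{assumption}

\begin{assumption}\label{A3}
For each edge there are a number $h^*>0$ and infinitely many packets, sent at instants $s_1<s_2<\cdots$ with delays $\tau_1,\tau_2,\dots$, such that $s_{l+1}+\tau_{l+1}-s_l\le h^*$ for all $l\ge1$.
\end{assumption}

\begin{assumption}\label{A4}
No edge ends at a leader, and every follower can be reached from some leader by a directed path.
\end{assumption}

We use Assumption~\ref{A3} only through its consequence
\begin{equation}\label{age}
\lim_{t\to\infty}\frac{\sigma_{ij}(t)}{t}=1\qquad\text{for every }(j,i)\in\mathcal E .
\end{equation}
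To obtain \eqref{age}, take $t>s_1+h^*$ and the largest $l$ with $s_l+h^*<t$. The packet stamped $s_{l+1}$ arrives before $t$, and $s_{l+1}\ge t-h^*$ by the choice of $l$. Hence $t-h^*\le\sigma_{ij}(t)\le t$.

\section{Distributed Output Regulation Algorithm}

The controller of \cite{AT} is, for $i\in\mathcal N$,
\begin{align}
u_i&=K_i(\hat x_i-\Pi_i\hat\upsilon_i)+\Gamma_i\hat\upsilon_i,\label{control}\\
\dot{\hat x}_i&=A_i\hat x_i+B_iu_i+E_i\hat\upsilon_i+L_{1i}(\hat y_i-y_i),\qquad \hat y_i=C_i\hat x_i+D_iu_i+F_i\hat\upsilon_i .\label{observer}
\end{align}
A packet sent by agent $j$ at time $s$ contains $\hat\upsilon_j(s)$, and the estimates of $\upsilon$ evolve according to
\begin{align}
\dot{\hat\upsilon}_i&=S\hat\upsilon_i+L_{2i}(\hat y_i-y_i),&& i\in\mathcal L,\label{leader}\\
\dot{\hat\upsilon}_i&=S\hat\upsilon_i-\sum_{j\in\mathcal N_i}a_{ij}\Big(\hat\upsilon_i-e^{S(t-\sigma_{ij}(t))}\hat\upsilon_j(\sigma_{ij}(t))\Big),&& i\in\mathcal F.\label{follower}
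\end{align}
For a leader, put $\bar L_i:=[\,L_{1i}^\top\ \ L_{2i}^\top\,]^\top$. Until the first packet arrives on an edge, the corresponding term of \eqref{follower} may be omitted or replaced by any piecewise continuous signal. The choice is immaterial, since we use \eqref{follower} only for large $t$.

Between consecutive arrivals, the closed loop is a linear differential equation with a known forcing term. Its solution therefore exists and is continuous on $[0,\infty)$. We read dots as left derivatives, so that the equations also hold at the arrival instants.

\begin{theorem}\label{main}
Let \eqref{plant}--\eqref{exo} be controlled by \eqref{control}--\eqref{follower} under Assumptions~\ref{A1}--\ref{A4}. Take any gains for which $A_i+B_iK_i$ $(i\in\mathcal N)$, $A_i+L_{1i}C_i$ $(i\in\mathcal F)$ and $\bar A_i+\bar L_i\bar C_i$ $(i\in\mathcal L)$ are Hurwitz. Then $e_i(t)\to0$ for every $i\in\mathcal N$ and all initial conditions. The same is true if Assumption~\ref{A3} is replaced by the weaker condition \eqref{age}.
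\end{theorem}

\begin{proof}
We need two textbook facts. First, the Jordan form and Assumption~\ref{A2} give a constant $c$ such that
\begin{equation}\label{growth}
|e^{\pm St}|\le c\,(1+t)^{q-1},\qquad t\ge0 .
\end{equation}
Second, if $H$ is Hurwitz, then $e^{Ht}$ decays exponentially. By variation of constants, every solution of $\dot\xi=H\xi+g(t)$ then tends to zero whenever $g$ is continuous and $g(t)\to0$.

Set $\tilde x_i:=\hat x_i-x_i$ and $\tilde\upsilon_i:=\hat\upsilon_i-\upsilon$, and introduce
\[
z_i(t):=t^qe^{-St}\tilde\upsilon_i(t),\qquad i\in\mathcal N .
\]
For a leader, subtracting \eqref{plant}--\eqref{exo} from \eqref{observer}--\eqref{leader} gives
\[
\begin{bmatrix}\dot{\tilde x}_i\\ \dot{\tilde\upsilon}_i\end{bmatrix}
=(\bar A_i+\bar L_i\bar C_i)\begin{bmatrix}\tilde x_i\\ \tilde\upsilon_i\end{bmatrix}.
\]
Thus $\tilde x_i$ and $\tilde\upsilon_i$ decay exponentially, and $z_i$ is bounded by \eqref{growth}. For a follower, the identity $\upsilon(t)=e^{S(t-s)}\upsilon(s)$ shows that \eqref{follower} remains valid with every $\hat\upsilon$ replaced by $\tilde\upsilon$. For all large $t$ we have $\sigma_{ij}(t)>0$, and the product rule gives
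\begin{equation}\label{z}
\dot z_i(t)=\Big(\frac qt-\kappa_i\Big)z_i(t)+\sum_{j\in\mathcal N_i}a_{ij}\Big(\frac{t}{\sigma_{ij}(t)}\Big)^{q}z_j(\sigma_{ij}(t)),\qquad i\in\mathcal F .
\end{equation}
The next lemma, whose proof is in the Appendix, transfers boundedness from the leaders to the followers.

\begin{lemma}\label{key}
Let Assumption~\ref{A4} and \eqref{age} hold. If the continuous functions $z_i:[0,\infty)\to\mathbb R^q$, $i\in\mathcal N$, satisfy \eqref{z} for all large $t$ and are bounded for $i\in\mathcal L$, then all of them are bounded.
\end{lemma}

By Lemma~\ref{key} and \eqref{growth}, $\tilde\upsilon_i(t)=t^{-q}e^{St}z_i(t)\to0$ for every agent. For a follower, \eqref{plant} and \eqref{observer} give
\[
\dot{\tilde x}_i=(A_i+L_{1i}C_i)\tilde x_i+(E_i+L_{1i}F_i)\tilde\upsilon_i ,
\]
so $\tilde x_i(t)\to0$ for the followers as well as for the leaders.

Finally, put $\varepsilon_i:=x_i-\Pi_i\upsilon$. The input \eqref{control} equals $\Gamma_i\upsilon+K_i\varepsilon_i+d_i$, where $d_i:=K_i\tilde x_i+(\Gamma_i-K_i\Pi_i)\tilde\upsilon_i$ tends to zero. When this is substituted in \eqref{plant} and \eqref{error}, the terms in $\upsilon$ cancel by \eqref{regulator}, leaving
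\[
\dot\varepsilon_i=(A_i+B_iK_i)\varepsilon_i+B_id_i,\qquad e_i=(C_{e_i}+D_{e_i}K_i)\varepsilon_i+D_{e_i}d_i .
\]
Hence $\varepsilon_i(t)\to0$ and $e_i(t)\to0$ for all $i\in\mathcal N$.
\end{proof}

\begin{remark}
The exponent $q$ serves only to outweigh the growth in \eqref{growth}. The proof works with any larger exponent, so under the hypotheses of Theorem~\ref{main} the errors $\tilde\upsilon_i$ decay faster than every power of $1/t$. Like \cite[Theorem~1]{AT}, Theorem~\ref{main} asserts no exponential rate. Under \eqref{age} alone there need not be one, as the next section shows.
\end{remark}

\section{A Worked Example}

This example is not needed for the proof. It can be solved in closed form and illustrates condition \eqref{age}. Take $\mathcal F=\{1,2\}$, $\mathcal L=\{3\}$, $\upsilon=(r,w)^\top$ and
\[
S=\begin{bmatrix}0&1\\0&0\end{bmatrix},\qquad \dot x_i=-x_i+u_i,\qquad e_i=x_i-r .
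\]
The followers measure $y_i=x_i$ and the leader measures $y_3=(x_3,r,w)^\top$. Assumptions~\ref{A1} and \ref{A2} hold with $\Pi_i=[\,1\ \ 0\,]$ and $\Gamma_i=[\,1\ \ 1\,]$. Admissible gains are $K_i=0$ for all agents, $L_{1i}=0$ for the followers, and $\bar L_3=-\bar A_3-I$. The graph has four edges, with weights $a_{12}=a_{21}=1$ and $a_{13}=a_{23}=a>0$, so Assumption~\ref{A4} holds.

Let every edge deliver packets without delay at the integer instants $0=s_0<s_1<\cdots$, and at no others. Start the leader with exact estimates and the followers with $\tilde\upsilon_i(0)=(0,1)^\top$. Substitution shows that, for $i=1,2$,
\[
\tilde\upsilon_i(t)=\varphi(t)\,(t,1)^\top,\qquad \dot e_i=-e_i+(1+t)\varphi(t),
\]
where $\varphi(0)=1$ and $\dot\varphi=-(1+a)\varphi+\varphi(s_l)$ on $(s_l,s_{l+1}]$. Therefore
\[
\varphi(t)=\frac{1+a\,e^{-(1+a)(t-s_l)}}{1+a}\,\varphi(s_l),\qquad s_l\le t\le s_{l+1}.
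\]

If $s_l=l$, then Assumption~\ref{A3} holds with $h^*=1$, and $\varphi$ decays exponentially.

If $s_l=l^2$, then Assumption~\ref{A3} fails but \eqref{age} holds, so regulation is still achieved. Since $\prod_l\big(1+ae^{-(1+a)(2l+1)}\big)$ converges, $\varphi(t)$ lies between two positive multiples of $(1+a)^{-\sqrt t}$. The estimates converge, but not exponentially.

If $s_1=1$ and $s_{l+1}=\lceil(1+2a)s_l\rceil$ for $l\ge1$, then $\liminf_{t\to\infty}\sigma_{ij}(t)/t=1/(1+2a)$. On $[s_l,s_{l+1}]$, $l\ge1$, we have
\[
t\varphi(t)\ge(1+2a)^{l-1}(1+a)^{-l-1}.
\]
This tends to infinity with $l$, so $e_1(t)$ and $e_2(t)$ tend to $+\infty$. Given any $\delta>0$, a small enough $a$ makes $t-\sigma_{ij}(t)\le\delta t$ for all large $t$. Hence no bound of this form, with $\delta$ independent of the weights, can replace \eqref{age} in Theorem~\ref{main}.

\section{Conclusion}

We proved the cooperative output regulation theorem of \cite{AT} under its original assumptions by reducing it to the boundedness of the signals $t^qe^{-St}\tilde\upsilon_i$, which follows from a maximum principle on the graph. The communication process enters only through the limit $\sigma_{ij}(t)/t\to1$. With the other assumptions in force, the controller therefore also tolerates data whose age grows sublinearly in time.

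\appendix

\section{Proof of Lemma~\ref{key}}

Let $M_i(T):=\max_{0\le t\le T}|z_i(t)|$ and $M(T):=\max_{i\in\mathcal N}M_i(T)$. These functions are nondecreasing. Suppose, for a contradiction, that $M(T)\to\infty$, and define
\[
\rho_i:=\limsup_{T\to\infty}\frac{M_i(T)}{M(T)}\in[0,1].
\]
Every leader has $\rho_i=0$. Some agent has $\rho_i=1$, because for each large $T$ one of the finitely many ratios equals $1$.

Consider any $i$ with $\rho_i=1$. It is a follower, and $M_i(T)\to\infty$. Let $t=t(T)$ be a point of $[0,T]$ at which $|z_i(t)|=M_i(T)$. Since $z_i$ is bounded on bounded intervals, $t(T)\to\infty$, so \eqref{z} holds at $t$ when $T$ is large. The left derivative of $|z_i|^2$ at this maximum is nonnegative. Using \eqref{z}, the Cauchy--Schwarz inequality and $\sigma_{ij}(t)\le T$, we obtain
\[
0\le\frac{z_i(t)^\top\dot z_i(t)}{|z_i(t)|}\le\Big(\frac qt-\kappa_i\Big)M_i(T)+\sum_{j\in\mathcal N_i}a_{ij}\Big(\frac{t}{\sigma_{ij}(t)}\Big)^{q}M_j(T).
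\]
Move the term containing $M_i(T)$ to the left, divide by $M(T)$, and take the upper limit as $T\to\infty$. Since $q/t\to0$ and $t/\sigma_{ij}(t)\to1$, this gives
\[
\sum_{j\in\mathcal N_i}a_{ij}=\kappa_i\rho_i\le\sum_{j\in\mathcal N_i}a_{ij}\rho_j .
\]
As $a_{ij}>0$ and $\rho_j\le1$, it follows that $\rho_j=1$ for every $j\in\mathcal N_i$.

The value $1$ thus passes backwards along every edge. By Assumption~\ref{A4} it reaches a leader, where the value is $0$. This contradiction shows that $M$ is bounded. \qed

\begin{thebibliography}{99}

\bibitem{huang} J.~Huang, \emph{Nonlinear Output Regulation: Theory and Applications}. SIAM, 2004.

\bibitem{suhuang} Y.~Su and J.~Huang, ``Cooperative output regulation of linear multi-agent systems,'' \emph{IEEE Transactions on Automatic Control}, vol.~57, pp.~1062--1066, 2012.

\bibitem{AT} A.~Abdessameud and A.~Tayebi, ``Cooperative output regulation of linear multi-agent systems with communication constraints,'' arXiv:1610.01461, 2016.

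\bibitem{ATjournal} A.~Abdessameud and A.~Tayebi, ``Distributed output regulation of heterogeneous linear multi-agent systems with communication constraints,'' \emph{Automatica}, vol.~91, pp.~152--158, 2018.

\bibitem{JLC} W.~Jiang, K.~Liu, and T.~Charalambous, ``Multi-agent consensus with heterogeneous time-varying input and communication delays in digraphs,'' \emph{Automatica}, vol.~135, 109950, 2022. Detailed version: arXiv:2105.01053.

\bibitem{LuLiu} M.~Lu and L.~Liu, ``Distributed feedforward approach to cooperative output regulation subject to communication delays and switching networks,'' \emph{IEEE Transactions on Automatic Control}, vol.~62, pp.~1999--2005, 2017.

\bibitem{moreau} L.~Moreau, ``Stability of continuous-time distributed consensus algorithms,'' arXiv:math/0409010, 2004.

\bibitem{ChenWang} T.~Chen and L.~Wang, ``Power-rate global stability of dynamical systems with unbounded time-varying delays,'' \emph{IEEE Transactions on Circuits and Systems II}, vol.~54, pp.~705--709, 2007.

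\bibitem{FCJ} H.~R. Feyzmahdavian, T.~Charalambous, and M.~Johansson, ``Asymptotic stability and decay rates of homogeneous positive systems with bounded and unbounded delays,'' \emph{SIAM Journal on Control and Optimization}, vol.~52, 2014. arXiv:1406.7210.

\bibitem{LiuChen} X.~Liu and T.~Chen, ``$\mu$-stability of nonlinear positive systems with unbounded time-varying delays,'' arXiv:1505.07565, 2015.

\bibitem{LiuLuChen} X.~Liu, W.~Lu, and T.~Chen, ``Consensus of multi-agent systems with unbounded time-varying delays,'' \emph{IEEE Transactions on Automatic Control}, vol.~55, pp.~2396--2401, 2010.

\bibitem{SS} L.~Scardovi and R.~Sepulchre, ``Synchronization in networks of identical linear systems,'' \emph{Automatica}, vol.~45, pp.~2557--2562, 2009.

\bibitem{DS} P.~G. Doyle and J.~L. Snell, \emph{Random Walks and Electric Networks}. Mathematical Association of America, 1984.

\end{thebibliography}

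\end{document}
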